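# Morse Theory of Geodesics on Complete Hilbert Manifolds

Claude

*Autonomous unpublished manuscript*

Two points of a complete riemannian Hilbert manifold need not be joined by any geodesic. This paper shows that Morse theory nevertheless holds for a generic endpoint, with no assumption of compactness or bounded curvature. Given $p$, for all $q$ in a dense $G_\delta$ and every $k$, the number of nondegenerate geodesics of index at most $k$ from $p$ to $q$ is at least the sum of the Betti numbers of the loop space up to degree $k$. When that number is finite, the Morse inequalities hold up to degree $k$. The tool is a variational principle for homology classes. Serre's theorem on infinitely many geodesics follows for generic endpoints when the manifold has the homotopy type of a noncontractible finite-dimensional complex, and an example shows that noncontractibility alone is not enough. An application is also given to the sphere theorem.

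## 1. A General Result

Homology will be singular homology with coefficients in an arbitrary field. Let $V$ be a complete metric space, $X$ a topological space, $\pi\colon X\to V$ a continuous map, and $F\colon X\to[-\infty,+\infty]$ an upper semicontinuous function. Each continuous real function $g$ on $V$ defines an open set
$$X(g)=\{z\in X\mid F(z)<g(\pi z)\}.$$
A pair of functions $g^-\le g^+$ will be called a *$k$-layer* if
$$H_k(X(g^+),X(g^-))\ne0. \tag{1.1}$$
In the absence of compactness, a layer formed by two constants need not contain a critical point. We shall concentrate it over one point of $V$ by a small perturbation.

Let $\mathscr A$ be a Banach space of bounded continuous functions on $V$. We assume that it contains the constants, that its norm dominates the uniform norm, and that multiplication is a continuous operation in $\mathscr A$. We call $\mathscr A$ *admissible* if for every $r>0$ there is a constant $C_r$ with the following property: for every compact $K\subset V$ there are functions $0=\chi_0\le\chi_1\le\dots\le\chi_N\le1$ in $\mathscr A$ such that
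$$\chi_N=1\text{ on }K,\qquad \|\chi_i\|\le C_r,\qquad \operatorname{diam}\{\chi_i\ne\chi_{i-1}\}\le r. \tag{1.2}$$

**THEOREM 1.1.** *Let $\mathscr A$ be admissible, and suppose the constants $a<b$ form a $k$-layer. For every $\epsilon>0$ there exist $\theta\in[a,b]$, $g\in\mathscr A$, $v\in V$, and $k$-layers $(g_n^-,g_n^+)$ in $\mathscr A$, such that*
$$a\le g_n^-\le g_{n+1}^-\le g_{n+1}^+\le g_n^+\le b, \tag{1.3}$$
$$\|g-\theta\|\le\epsilon,\qquad \|g_n^\pm-g\|\to0, \tag{1.4}$$
$$\sup\{d(v,w)\mid g_n^-(w)\ne g_n^+(w)\}\to0, \tag{1.5}$$
$$H_k(X(g),X(a))=0. \tag{1.6}$$

Perturbations of this kind were introduced for minimum problems by Borwein and Preiss [5] and by Deville, Godefroy and Zizler [6]. Testing homology between two graphs is a device from the finite-dimensional theory of the microsupport [12]; see in particular the lenses of Guillermou and Viterbo [11].

*Proof.* Suppose $h_0\le\dots\le h_N$ and $(h_0,h_N)$ is a $k$-layer. By the exact sequence of a triple, some $(h_{i-1},h_i)$ is a $k$-layer. For the first such $i$, the same sequence gives $H_k(X(h_{i-1}),X(h_0))=0$. We shall always choose the first.

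Set $\epsilon_n=2^{-n}\epsilon/6$ and $(g_0^-,g_0^+)=(a,b)$. Suppose the $n$th layer is known, and put $d_n=g_n^+-g_n^-$. Dividing it into $L$ equal parts yields a $k$-layer $(h,h+d_n/L)$, where $h=g_n^-+td_n$ and $0\le t\le1$.

A nonzero class of this layer is represented by a chain with compact support. Let $K$ be the projection of that support, and take the $\chi_i$ of (1.2) with $r=2^{-n}$. The chain lies in $X(h+\chi_Nd_n/L)$, so $(h,h+\chi_Nd_n/L)$ is still a $k$-layer. Hence, for some $i$, so is the pair
$$g_{n+1}^-=h+\chi_{i-1}d_n/L,\qquad g_{n+1}^+=h+\chi_id_n/L.$$
Since $C_r$ does not depend on $K$, we can fix $L$ beforehand so that $\|g_{n+1}^\pm-h\|\le\epsilon_n$.

At the first step $h$ is a constant $\theta$. For $n\ge1$ we have $\|d_n\|\le2\epsilon_{n-1}$ and $\|g_{n+1}^--g_n^-\|\le2\epsilon_{n-1}+\epsilon_n$, which gives (1.4). The sets $\{d_n\ne0\}$ are nonempty and decreasing, and their diameters tend to zero, which gives (1.5). Finally, $H_k(X(g_n^-),X(a))=0$ by induction, and $X(g)$ is the increasing union of the open sets $X(g_n^-)$. This gives (1.6). ∎

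In degree zero we recover the weak form of Ekeland's principle [7]. Let $F\not\equiv+\infty$ be l.s.c. and bounded below on $V$, and let $X$ be $V$ with the discrete topology. The bounded Lipschitz functions are admissible, as one sees by taking maxima of truncated cones. Put $a=\inf F$ and $b=a+\epsilon$. Then (1.6) says that $F\ge g$, while (1.1) and (1.5) give $F(v)\le g(v)$. Thus $F(v)\le\inf F+\epsilon$, and $F(w)\ge F(v)-\epsilon d(v,w)$ for all $w$.

From now on, $X$ will be a space of paths and $\pi$ the endpoint. The main result is Theorem 5.1.

## 2. Layers in Hilbert Space

Let $\mathbb H$ be a real Hilbert space, not necessarily separable. Denote by $C^{1,1}(\mathbb H)$ the space of $C^1$ functions for which the norm $\sup|g|+\sup|\nabla g|+\operatorname{Lip}\nabla g$ is finite.

**LEMMA 2.1.** *The space $C^{1,1}(\mathbb H)$ is admissible.*

*Proof.* We use the regularization of Lasry and Lions [14]. Put $\eta=(r/6)^2$. For a finite set $S$, define
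$$m_S(y)=\min\{\eta,\tfrac12d(y,S)^2\},\qquad u_S(x)=\sup_y\{m_S(y)-|y-x|^2\}.$$
The function $\frac12|y|^2-m_S(y)$ is convex. Its Moreau envelope
$$e_S(z)=\min_y\{\tfrac12|y|^2-m_S(y)+\tfrac12|y-z|^2\}$$
therefore has a 1-Lipschitz gradient, and $u_S(x)=|x|^2-e_S(2x)$. Hence $\operatorname{Lip}\nabla u_S\le6$, and $\nabla u_S(x)=2(y-x)$, where $y$ is the maximizer. Since $0\le u_S\le\eta$, this maximizer satisfies $|y-x|\le\sqrt\eta$. So the norm of $u_S$ is bounded independently of $S$.

We have $u_\emptyset=\eta$, and $u_S(x)\le|x-s|^2$ for $s\in S$. Adding a point $s$ to $S$ can only decrease $u_S$, and leaves it unchanged where $|x-s|>3\sqrt\eta$.

Let $s_1,\dots,s_N$ be a $\sqrt{\eta/2}$-net of $K$. Let $\zeta$ be smooth and nonincreasing, with $\zeta=1$ on $[0,\frac12]$ and $\zeta(1)=0$. The functions $\chi_i=\zeta(u_{\{s_1,\dots,s_i\}}/\eta)$ satisfy (1.2). ∎

In the next two lemmas, $f^+\le f^-$ are continuous functions and $X^\pm=\{f^\pm<0\}$, so that $X^-\subset X^+$.

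**LEMMA 2.2.** *Let $f^\pm$ be $C^1$ on an open subset $P_0$ of a complete riemannian manifold $P$. Suppose the closure $Z$ of $X^+\setminus X^-$ in $P$ lies in $P_0$. If, for some $\delta>0$, we have $|df^+-df^-|\le\delta$ and $|df^-|>2\delta$ on $Z$, then $H_*(X^+,X^-)=0$.*

*Proof.* Near each point of $Z$ there is a smooth vector field of norm less than 1 along which both derivatives are less than $-\delta$. Use a partition of unity to patch these fields with the zero field on $P\setminus Z$. The result is a bounded, locally Lipschitz field supported in $P_0$. Its flow is complete, does not increase $f^\pm$, and decreases $f^-$ at rate at least $\delta$ on $Z$. It therefore preserves $X^\pm$ and carries each compact subset of $X^+$ into $X^-$ in finite time. ∎

**LEMMA 2.3.** *Let $f^\pm$ be defined on a Hilbert manifold with a chart $(s,w)\in S\oplus T$, where $\dim S=i<\infty$. Let $D\subset S$ be a closed ball and $W\subset T$ an open ball, with $D\times W$ in the chart. Suppose $X^+\setminus X^-\subset\operatorname{int}D\times W$.*

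(a) *If $f^\pm$ are strictly concave in $s$ on $D\times W$, then*
$$H_j(X^+,X^-)\cong H_{j-i}(W^+,W^-),\qquad W^\pm=\{w\in W\mid \max_{s\in D}f^\pm(s,w)<0\}.$$
*In particular this group vanishes for $j<i$.*

(b) *If $f^\pm$ are convex in $w$ on $D\times W$, then $H_j(X^+,X^-)=0$ for $j>i$.*

*Proof.* (a) Put $C^\pm=\{f^\pm\ge0\}\cap(D\times W)$ and $U^\pm=(S\times W)\setminus C^\pm$. By excision, $H_*(X^+,X^-)\cong H_*(U^+,U^-)$.

Let $M^\pm(w)$ be the maximum of $f^\pm(\cdot,w)$ on $D$, and $m^\pm(w)$ the maximizer. These are continuous, $M^+\le M^-$, and $m^+=m^-$ wherever $M^+=M^-$. Set $m=m^+$ where $M^+\ge0$, and $m=m^-$ where $M^-\le0$. Elsewhere set
$$m=tm^++(1-t)m^-,\qquad t=M^-/(M^--M^+).$$
The map $m$ is continuous. In the last case, concavity gives $f^-(m,w)\ge tM^++(1-t)M^-=0$. Thus, for either sign, $(m(w),w)\in C^\pm$ whenever $w\notin W^\pm$. After the change of variable $s\mapsto s-m(w)$, the nonempty fibres of $C^\pm$ are uniformly bounded convex sets containing 0.

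Put $\Sigma=(S\setminus0)\times W$ and $V^\pm=\Sigma\cup(S\times W^\pm)$. For large $R$, both $\Sigma$ and $U^\pm\cap\Sigma$ retract by outward dilation onto $\{|s|\ge R\}\times W$. Excision then gives $H_*(V^\pm,U^\pm)=0$. Consequently
$$H_*(U^+,U^-)\cong H_*(V^+,V^-)\cong H_*\big((S,S\setminus0)\times(W^+,W^-)\big),$$
and the Künneth formula applies.

(b) The sets $X^\pm\cap(\operatorname{int}D\times W)$ are open and have convex fibres over their projections $D^\pm\subset S$. A partition of unity gives continuous sections, so the projections are homotopy equivalences. Hence $H_j(X^+,X^-)\cong H_j(D^+,D^-)$. For open subsets of $\mathbb R^i$, this vanishes when $j>i$. ∎

## 3. The Path Space

Let $M$ be a connected smooth riemannian manifold modelled on $\mathbb H$. The metric is assumed to define the topology of each tangent space and to make $M$ a complete metric space. Fix $p\in M$.

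Denote by $P$ the manifold of $H^1$ paths $c\colon[0,1]\to M$ with $c(0)=p$. Its tangent vectors at $c$ are the $H^1$ fields $V$ along $c$ with $V(0)=0$. Put
$$\|V\|^2=\int_0^1|\nabla_tV|^2\,dt,\qquad E(c)=\frac12\int_0^1|\dot c|^2\,dt.$$

The manifold $P$ is complete (compare [7, Section 6]). Indeed, along a curve of finite length in $P$, the energy stays bounded and the paths converge uniformly. In finitely many charts covering the limit path, the metric is then uniformly equivalent to the flat $H^1$ norm.

Let $\Omega_q\subset P$ be the submanifold of paths ending at $q$, and set
$$\Omega_q^b=\{c\in\Omega_q\mid E(c)<b\}.$$
Compact families of paths can be deformed into broken geodesics, as in [15, Section 17]. So $\Omega_q$ has the weak homotopy type of the loop space $\Omega M$.

For $\xi\in T_{c(1)}M$, let $\tilde\xi$ be the parallel field along $c$ with final value $\xi$. Then
$$dE(c)V-\langle\xi,V(1)\rangle=\int_0^1\langle\dot c-\tilde\xi,\nabla_tV\rangle\,dt. \tag{3.1}$$
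The norm of this functional is $\|\dot c-\tilde\xi\|_{L^2}$, the quantity which Ekeland makes small in [7, Theorem 6.3]. It yields a true geodesic once $\xi$ is under control as well, an idea which also underlies [8].

**LEMMA 3.1.** *Let $c_n\in P$ and $\xi_n\in T_{c_n(1)}M$. Suppose $\xi_n\to\xi$ in $TM$ and $\|\dot c_n-\tilde\xi_n\|_{L^2}\to0$. Then the geodesic $\gamma$ with $\dot\gamma(1)=\xi$ satisfies $\gamma(0)=p$, and $c_n\to\gamma$ in $P$.*

*Proof.* By completeness, $\gamma$ is defined on $[0,1]$. Cut this interval into finitely many pieces, each mapped into a chart where the metric, its inverse, the Christoffel map $\Gamma$ and the derivative of $\Gamma$ are bounded. In such a chart, $w_n=\tilde\xi_n$ is bounded, and
$$\dot c_n=w_n+e_n,\qquad \dot w_n=-\Gamma(c_n)(w_n+e_n,w_n),\qquad \|e_n\|_{L^2}\to0.$$
The pair $(\gamma,\dot\gamma)$ solves this system with $e_n=0$.

Apply Gronwall's inequality backwards from $t=1$. On the last piece, it shows that $c_n$ stays in the chart for large $n$ and that $(c_n,w_n)\to(\gamma,\dot\gamma)$ uniformly. Hence $\dot c_n\to\dot\gamma$ in $L^2$ there. Repeat the argument on the preceding pieces. ∎

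Let $\gamma$ be a geodesic from $p$. In a parallel frame, its index form on $[0,\ell]$ is
$$I_\ell(V,V)=\int_0^\ell\big(|V'|^2-\langle K(t)V,V\rangle\big)\,dt,\qquad K(t)=R(\cdot,\dot\gamma)\dot\gamma.$$
Denote by $\operatorname{ind}_\ell\gamma$ the supremum of the dimensions of the subspaces of $H_0^1([0,\ell];\mathbb H)$ on which $I_\ell$ is negative definite. It is nondecreasing in $\ell$ and may be infinite.

We say $\gamma$ is *nondegenerate* on $[0,\ell]$ if $I_\ell$ is represented on $H^1_0$ by an invertible operator. When no interval is mentioned, $\ell=1$. A form is *coercive* on a subspace if it dominates a positive multiple of the squared norm there.

Conjugate instants can fill whole intervals in infinite dimension [3]. The next lemma excludes this while the index is finite.

**LEMMA 3.2.** *Suppose $\operatorname{ind}_\ell\gamma=i<\infty$. For $0<s<\ell$, the form $I_s$ is coercive on a closed subspace of $H_0^1([0,s];\mathbb H)$ of codimension at most $i$. For $s<\ell$ close to $\ell$, the geodesic is nondegenerate of index $i$ on $[0,s]$.*

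*Proof.* Let $B$ represent $I_\ell$ on $H_0^1([0,\ell];\mathbb H)$. We have
$$I_\ell(V,U)=\int_0^\ell\langle Z,U'\rangle\,dt,\qquad Z(t)=V'(t)-\int_t^\ell K(\tau)V(\tau)\,d\tau.$$
Since $V(t)=-\int_t^\ell V'$, the map $V'\mapsto Z$ is the identity plus a Volterra operator. So $\|Z\|_{L^2}\ge\kappa\|V\|$ for some $\kappa>0$.

The derivative $U'$ ranges over all functions of mean zero, so $\|BV\|$ is the distance from $Z$ to the constants. If $V$ vanishes on $[s,\ell]$, then so does $Z$, and
$$\|BV\|^2\ge(1-s/\ell)\,\kappa^2\|V\|^2.$$
The negative spectral subspace of $B$ has dimension $i$. On its orthogonal complement, $\|BV\|^2\le\|B\|\,I_\ell(V,V)$. These two inequalities prove the first assertion.

Fields with compact support are dense. So for $s$ near $\ell$, the form $I_s$ is also negative definite on a subspace of dimension $i$, which must be complementary to the coercive one. Write $V=V_-+V_+$ accordingly. Then
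$$I_s(V,V_+-V_-)=I_s(V_+,V_+)-I_s(V_-,V_-)\ge\kappa'\|V\|^2$$
with $\kappa'>0$. Thus $I_s$ is invertible, and its index is $i$. ∎

Now fix $q\in M$. Choose a chart $y$ centred at $q$, defined on a ball $U$ so small that the metric, its inverse, its first derivative and the curvature are bounded there. We may assume that smaller closed balls are closed in $M$. For a path, $y$ will denote the coordinate of its endpoint.

**LEMMA 3.3.** *For small $r>0$, there is a diffeomorphism $(\Pi,y)$ of $P_0=\{c\in P\mid c(1)\in U,\ |y|<r\}$ onto $\Omega_q\times\{|y|<r\}$ such that $\Pi$ is the identity on $\Omega_q$. For every $b$ there is a constant $C>0$ such that*
$$E(\Pi c)\le E(c)+C|y|\qquad\text{whenever }c\in P_0,\ E(c)\le b. \tag{3.2}$$

*Proof.* Let $\chi$ be a smooth radial function, supported in a smaller ball of $U$, with $\chi(0)=1$. For small $v$, the formula $\Phi_v(w)=w+\chi(w)v$ defines a diffeomorphism of $M$, equal to the identity outside $U$. Put
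$$\Theta(c,v)(t)=\Phi_{tv}(c(t)),\qquad c\in\Omega_q.$$
This is a diffeomorphism onto $P_0$, and we let $(\Pi,y)$ be its inverse.

In the chart, the velocity of $\Theta(c,v)$ is $\dot c+t\,d\chi(\dot c)v+\chi v$. Hence
$$|E(\Theta(c,v))-E(c)|\le C_0|v|(1+E(c)).$$
This implies (3.2) when $C_0r\le\frac12$. ∎

Each chart $x$ of $\Omega_q$ now gives a chart $(x,y)$ of $P$, in which the geodesics are the solutions of $\partial_xE=0$. By the implicit function theorem, a nondegenerate geodesic persists, with the same index, when its endpoint moves slightly.

## 4. Geodesics Ending Near a Given Point

**THEOREM 4.1.** *Let $q$ be any point of $M$. Suppose $H_k(\Omega_q^b,\Omega_q^a)\ne0$ for some real numbers $a<b$. Then, for every $\epsilon>0$, there is a nondegenerate geodesic $\gamma$ from $p$ such that*
$$d(\gamma(1),q)<\epsilon,\qquad a-\epsilon<E(\gamma)<b, \tag{4.1}$$
$$\operatorname{ind}_1\gamma\le k\le\operatorname{ind}_{1+\epsilon}\gamma. \tag{4.2}$$

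In order to count geodesics, we need a version which avoids those already found. Let $\gamma_1,\dots,\gamma_m\in\Omega_q$ be distinct nondegenerate geodesics, and choose a chart $x$ of $\Omega_q$ centred at each of them. Take $\rho$ and $r$ so small that:

- the balls $|x|\le5\rho$ are disjoint and closed in $\Omega_q$;
- $|\partial_xE(x,0)|\ge\mu|x|$ on them, for some $\mu>0$;
- for $|x|\le5\rho$ and $|y|<r$, the second derivative of $E$ is bounded, and the metric of $P$ is uniformly equivalent to the norm of the chart.

Let $\beta\colon\Omega_q\to[0,1]$ be smooth, radial in each chart, equal to 1 for $|x|\le\rho$, and zero outside the balls $|x|<2\rho$. We extend it to $P_0$ as $\beta\circ\Pi$. Put
$$Y=\{c\in\Omega_q\mid E(c)<b-(b-a)\beta(c)\}. \tag{4.3}$$

**PROPOSITION 4.2.** *Suppose $(b-a)|\partial_x\beta|\le\mu\rho/2$ and $H_k(Y,\Omega_q^a)\ne0$. Then, for every $\epsilon>0$, there is a nondegenerate geodesic in $P_0$ which satisfies (4.1) and (4.2) and lies outside the neighbourhoods $\{|x|\le2\rho\}$ of $\gamma_1,\dots,\gamma_m$.*

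Theorem 4.1 is the case $m=0$, $\beta=0$.

*Proof. Step 1: releasing the endpoint.* Necessarily $b>0$. Let $A$ be a large constant, and define on $P_0$
$$G=E+\tfrac12A|y|^2+C^2/(2A),$$
with $C$ as in (3.2). On $\{G\le b\}$ we have $E\circ\Pi\le G$ and $|y|\le\sqrt{2b/A}<r$. For $\varphi\in C^{1,1}(\mathbb H)$, put
$$f_\varphi=G-a-(b-a)(1-\beta)\,\varphi(y),\qquad X(\varphi)=\{f_\varphi<0\}.$$
This is the setting of Section 1, with $\pi=y$ and $F=(G-a)/((b-a)(1-\beta))$. Where $\beta=1$, we read $F$ as $-\infty$ if $G<a$, and as $+\infty$ otherwise.

The map $\Pi$ sends the pair $(X(1),X(0))$ into $(Y,\Omega_q^a)$. A fixed cycle representing a nonzero class of the latter pair lies in the former when $A$ is large, and $\Pi$ leaves it unchanged. Hence $(0,1)$ is a $k$-layer.

By Theorem 1.1 and Lemma 2.1, there are $k$-layers $0\le\varphi_n^-\le\varphi_n^+\le1$ which converge in $C^{1,1}$ to some $\varphi$ and concentrate at some point $\bar y$. We may require
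$$(b-a)\big(\sup|\nabla\varphi|+\operatorname{Lip}\nabla\varphi\big)\le1. \tag{4.4}$$
Write $f_n^\pm=f_{\varphi_n^\pm}$, and let $Z_n$ be the closure of $\{f_n^+<0\le f_n^-\}$. On $Z_n$ we have $a\le G\le b$. The differences $f_n^+-f_n^-$ tend to zero uniformly, together with their differentials.

*Step 2: finding the geodesic.* The point $\bar y$ is a limit of endpoints of paths in $Z_n$, so $|\bar y|<r$. Consider the covector at $\bar y$ whose coordinates are
$$\xi=(b-a)\nabla\varphi(\bar y)-A\bar y.$$
Let $\gamma$ be the geodesic whose velocity at time 1 is dual to $\xi$. We claim that, along any subsequence,
$$c_n\in Z_n,\quad |df_n^-(c_n)|\to0\qquad\Longrightarrow\qquad c_n\to\gamma\ \text{ in }P. \tag{4.5}$$

Indeed, $y(c_n)\to\bar y$ by (1.5). The path $c_n$ is not in a set $|x|<\rho$, because $f_n^+=f_n^-$ there. If it were in a set $\rho\le|x|<5\rho$, then for large $A$ we would have
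$$|\partial_xf_n^-(c_n)|\ge\mu\rho-O(A^{-1/2})-\mu\rho/2\ge\mu\rho/4.$$
So for large $n$ it lies outside the sets $|x|<5\rho$, and $\beta$ vanishes near it. Then $df_n^-(c_n)$ is a functional of the form (3.1), whose final covector tends to $\xi$. Lemma 3.1 proves the claim.

By Lemma 2.2, sequences as in (4.5) exist. Hence $\gamma$ belongs to $P_0$, lies outside the sets $|x|<5\rho$, and satisfies $a\le G(\gamma)\le b$.

The speed of $\gamma$ is at most $\sqrt{2b}$, so $\xi$ is bounded independently of $A$. By (4.4), $A|\bar y|\le|\xi|+1$. Therefore $\bar y$ and $G(\gamma)-E(\gamma)$ are $O(1/A)$, and (4.1) holds for large $A$.

*Step 3: localizing the layer at $\gamma$.* Take a chart $(x,y)$ around $\gamma$. Let $\psi\colon P_0\to[0,1]$ be a smooth radial function, supported in an arbitrarily small ball about $\gamma$ and equal to 1 near $\gamma$. Put
$$f_n^0=f_n^-+\psi(f_n^+-f_n^-),$$
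so that $f_n^+\le f_n^0\le f_n^-$.

For large $n$, the pair $(\{f_n^+<0\},\{f_n^0<0\})$ has no homology. Otherwise Lemma 2.2 would give a sequence as in (4.5) which stays away from $\gamma$. The exact sequence of the triple now shows that
$$H_k(\{f_n^0<0\},\{f_n^-<0\})\ne0\qquad\text{for large }n. \tag{4.6}$$
These two functions differ only on the support of $\psi$.

*Step 4: the upper bound on the index.* Suppose $\operatorname{ind}_1\gamma>k$. Then $D^2E$ is uniformly negative, near $\gamma$, on some $(k+1)$-dimensional space $S$ of $x$-directions. Choose a box $D\times W$ in this neighbourhood, on which $\beta=0$, and take $\psi$ supported in its interior.

The coordinate $y$ is constant on each slice parallel to $S$. On such a slice, $f_n^-$ differs from $E$ by a constant, and $f_n^0$ differs from $f_n^-$ by a uniformly small multiple of $\psi$. Both are therefore strictly concave for large $n$, and Lemma 2.3(a) contradicts (4.6).

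*Step 5: the lower bound on the index.* Fix $\delta<\epsilon/2$, independent of $A$, so small that $\gamma([1,1+\delta])\subset U$. Extend each $V\in T_\gamma P$ to $[0,1+\delta]$ by setting $\hat V(t)=(1+\delta-t)V(1)/\delta$ for $t\ge1$, in a parallel frame. The curvature is bounded on $U$, so
$$I_{1+\delta}(\hat V,\hat V)\le I_1(V,V)+\Lambda|V(1)|^2,$$
with $\Lambda$ independent of $A$.

Let $\lambda$ be the function $\langle\xi,y\rangle$ on $U$. It is linear in our chart, and $\gamma$ is a critical point of $c\mapsto E(c)-\lambda(c(1))$. The second variation formula gives
$$D^2E(\gamma)(V,V)=I_1(V,V)-\nabla^2\lambda\,(V(1),V(1)),$$
where the riemannian Hessian $\nabla^2\lambda$ is bounded independently of $A$. Hence, for large $A$,
$$D^2\big(G-\tfrac12|y|^2\big)(\gamma)(V,V)\ge I_{1+\delta}(\hat V,\hat V). \tag{4.7}$$

Suppose $\operatorname{ind}_{1+\epsilon/2}\gamma<k$. By Lemma 3.2, the left side of (4.7) is coercive on a closed subspace $T$ of codimension less than $k$. By (4.4), the function $\frac12|y|^2-(b-a)\varphi(y)$ is convex. So $f_\varphi$ is strongly convex along $T$ in a small box about $\gamma$.

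Take $\psi$ supported in the interior of this box. There $f_n^0$ and $f_n^-$ tend to $f_\varphi$ in $C^{1,1}$, so they are convex along $T$ for large $n$. Lemma 2.3(b) contradicts (4.6).

We have shown that $\operatorname{ind}_1\gamma\le k\le\operatorname{ind}_{1+\epsilon/2}\gamma$. By Lemma 3.2, for $s<1$ close to 1, the geodesic $t\mapsto\gamma(st)$ is nondegenerate and has all the required properties. ∎

## 5. The Morse Inequalities

**THEOREM 5.1.** *Let $M$ be a connected complete riemannian Hilbert manifold, and let $p\in M$. There is a dense $G_\delta$ subset $\mathscr R$ of $M$ with the following property.*

*Let $q\in\mathscr R$ and $k\ge0$. Let $J$ be an open interval such that only finitely many nondegenerate geodesics from $p$ to $q$ have index at most $k$ and energy in $J$. For $[a,b)\subset J$, where $b=+\infty$ is allowed, let $N_j$ be the number of them with index $j$ and energy in $[a,b)$. Put $B_j=\dim H_j(\Omega_q^b,\Omega_q^a)$. Then, for $0\le l\le k$,*
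$$N_l\ge B_l,\qquad\sum_{j=0}^l(-1)^{l-j}N_j\ge\sum_{j=0}^l(-1)^{l-j}B_j. \tag{5.1}$$

Degenerate geodesics and geodesics of infinite index may exist, and they are not counted.

*Proof.* Fix $k$ and an open interval $J'$ with rational endpoints. Let $n(q)$ be the number of nondegenerate geodesics from $p$ to $q$ with index at most $k$ and energy in $J'$. Since such geodesics persist, the sets $\{n\le m\}$, $m\in\mathbb N$, are closed. Let $\mathscr R$ be the complement of all their boundaries, as $m$, $k$ and $J'$ vary. By Baire's theorem it is a dense $G_\delta$.

Let $q$, $k$, $J$ be as in the statement, and let $\mathscr G$ be the finite set of geodesics described there. Given a compact interval $[a,b]\subset J$, choose $J'$ with $[a,b]\subset J'\subset J$. Then $n(q)$ is finite, and $n\le n(q)$ near $q$. So the geodesics counted by $n$ near $q$ are exactly the continuations of those at $q$. This gives the following substitute for condition (C).

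$(*)$ *Consider a sequence of nondegenerate geodesics from $p$, of index at most $k$, whose endpoints tend to $q$ and whose energies approach $[a,b]$. It has a subsequence converging to an element of $\mathscr G$ with energy in $[a,b]$.*

Suppose first that no element of $\mathscr G$ has its energy in $[a,b]$. Then Theorem 4.1 and $(*)$ give
$$H_j(\Omega_q^b,\Omega_q^a)=0,\qquad j\le k. \tag{5.2}$$
Passing to an increasing union, we see that (5.2) holds whenever $[a,b)\subset J$ contains no such energy.

Next let $\gamma_1,\dots,\gamma_m$ be the elements of $\mathscr G$ with a given energy $e$. Choose charts $x=(s,w)$ at these points, split along the negative and positive spectral subspaces of the Hessian. Take $\rho$ and $\beta$ as in Section 4, with $\rho$ so small that $E$ is strongly concave in $s$ and strongly convex in $w$ on $|x|\le5\rho$.

Put $a=e-\eta$ and $b=e+\eta$, and define $Y$ by (4.3). For small $\eta$, Proposition 4.2 and $(*)$ give $H_j(Y,\Omega_q^{e-\eta})=0$ for $j\le k$. Together with (5.2), this yields
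$$H_j(\Omega_q^{e+\eta},\Omega_q^e)\cong H_j(\Omega_q^{e+\eta},\Omega_q^{e-\eta})\cong H_j(\Omega_q^{e+\eta},Y),\qquad j\le k. \tag{5.3}$$

By excision, the last group is a direct sum over the $\gamma_i$. We compute each summand by Lemma 2.3(a), on the box $|s|\le3\rho$, $|w|<3\rho$, with
$$f^+=E-e-\eta,\qquad f^-=f^++2\eta\beta.$$
Both functions are strictly concave in $s$ when $\eta$ is small.

The set $W^+$ is convex, and it contains 0 because $E(s,0)\le e$. The set $W^-$ is empty. Indeed, $f^-(0,w)\ge\eta$ for $|w|\le\rho$, while $E(0,w)\ge e+\eta$ for $|w|\ge\rho$ if $\eta$ is small. So each $\gamma_i$ contributes exactly one generator to (5.3), in the degree given by its index.

Any interval $[a,b)\subset J$ splits into finitely many intervals of the types (5.2) and (5.3). The quantities $\dim H_l$ and $\sum_{j\le l}(-1)^{l-j}\dim H_j$ are subadditive on triples [15, Section 5], and for $l\le k$ this uses only the groups of degree at most $k$. Adding gives (5.1). ∎

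The next statement requires no finiteness assumption.

**COROLLARY 5.2.** *Let $q\in\mathscr R$ and $k\ge0$.*

(a) *The number of nondegenerate geodesics of index at most $k$ from $p$ to $q$ is at least $\sum_{j\le k}\dim H_j(\Omega M)$, both sides being counted in $\mathbb N\cup\{\infty\}$.*

(b) *For every nonzero $\omega\in H_k(\Omega_q)$, the minimax value*
$$e(\omega)=\inf\{b\mid\omega\text{ comes from }H_k(\Omega_q^b)\}$$
*lies in the closure of the set of energies of these geodesics.*

*Proof.* For (a), either the number is infinite, or Theorem 5.1 applies with $J=\mathbb R$ and $[a,b)=[0,\infty)$.

If (b) failed, Theorem 5.1 would give $H_k(\Omega_q^{e+\eta},\Omega_q^{e-\eta})=0$ for $e=e(\omega)$ and some $\eta>0$. Then $\omega$ would come from $\Omega_q^{e-\eta}$, contrary to the definition of $e(\omega)$. ∎

## 6. Examples

### A. *Serre's Theorem*

We shall twice use the following remark. If $\Omega M$ has the homology of a point over every field, then it does so over $\mathbb Z$. By the Hurewicz theorem all homotopy groups of $M$ then vanish, and $M$ is contractible [17].

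**PROPOSITION 6.1.** (a) *If $M$ is not contractible, the points joined to $p$ by at least two nondegenerate geodesics form a dense open set.*

(b) *Suppose some noncontractible finite-dimensional CW complex $L$ is a homotopy retract of $M$. Then every $q\in\mathscr R$ is joined to $p$ by infinitely many nondegenerate geodesics of finite index.*

*Proof.* Part (a) follows from the remark, Corollary 5.2(a), and persistence.

For (b), $H_*(\Omega L)$ injects into $H_*(\Omega M)$, so it suffices to show that it is infinite-dimensional over some field. This is clear if $\pi_1(L)$ is infinite.

Otherwise the universal cover of $L$ is not contractible, since a nontrivial finite group cannot act freely on a contractible finite-dimensional complex. Over some field, its top nonzero homology then lies in a degree at least 2. Serre [18, Chap. IV] proved that the loop space of a simply connected space with this property has nonzero homology in infinitely many degrees. ∎

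For instance, let $\Sigma$ and $N$ be closed connected manifolds, with $\dim N>0$, and let $s>\frac12\dim\Sigma$. The null-homotopic maps in $H^s(\Sigma,N)$ retract onto the constant maps. So (b) applies to every complete riemannian metric on this manifold of maps.

### B. *Manifolds with Finitely Many Geodesics*

In finite dimension, noncontractibility alone gives infinitely many geodesics. We show that this fails for Hilbert manifolds, and that the bound in Corollary 5.2(a) can be attained even when all geodesics are counted.

**PROPOSITION 6.2.** *For every $m\ge1$ there is a complete separable Hilbert manifold with fundamental group $\mathbb Z/m$, in which each point is joined to every point of a dense $G_\delta$ by exactly $m$ geodesics.*

*Proof.* Let $\mathbb H=L^2([0,1];\mathbb C)$, regarded as a real space, and let $T$ be multiplication by the variable $\alpha$. The quadric
$$Q=\{x\mid\langle Tx,x\rangle=1\}$$
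is a closed smooth hypersurface, hence complete. Radial projection identifies it with the unit sphere, so it is contractible.

A geodesic of $Q$ satisfies $\ddot x=-\lambda(t)Tx$, with $\lambda$ real and continuous. If it starts at $p$ with velocity $v$, then
$$x(t)(\alpha)=C(\alpha,t)p(\alpha)+S(\alpha,t)v(\alpha).$$
Here $C$ and $S$ are the solutions of $\ddot z=-\alpha\lambda z$ with initial data $(1,0)$ and $(0,1)$. They are smooth in $\alpha$. So if $S(\alpha_0,1)=0$ for some $\alpha_0\in[0,1]$, the endpoint belongs to one of the sets
$$\Sigma_N=\{cp+(\alpha-\alpha_0)w\mid c\in[-N,N],\ \alpha_0\in[0,1],\ \|w\|\le N\}.$$

By weak compactness, $\Sigma_N$ is closed. To see that it has no interior, cut $[0,1]$ into $n$ equal intervals. On one of them, a given element of $\Sigma_N$ is within $N/n$ of $\mathbb Rp$ in $L^2$. Now take any $q\in\mathbb H$. On each interval, add to $q$ a function of norm $2N/n$ which is orthogonal there to $p$ and $q$. The result is outside $\Sigma_N$, at distance $2N/\sqrt n$ from $q$.

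Since $t\Sigma_N\subset\Sigma_{2N}$ for $1\le t\le2$, it follows that $\Sigma_N\cap Q$ is nowhere dense in $Q$.

Let $q\in Q$ lie outside every $\Sigma_N$, and let $x$ be a geodesic from $p$ to $q$. The form $\int_0^1(|\dot z|^2-\alpha\lambda|z|^2)\,dt$ on scalar $H_0^1$ functions is nondegenerate for every $\alpha\in[0,1]$. It is positive definite for $\alpha=0$, and hence for all $\alpha$.

Any other path in $Q$ from $p$ to $q$ has the form $x+z$, with $2\langle Tx,z\rangle=-\langle Tz,z\rangle$. Integrating by parts,
$$2E(x+z)-2E(x)=\int_0^1\big(\|\dot z\|^2-\lambda\langle Tz,z\rangle\big)\,dt>0.$$
So every geodesic from $p$ to $q$ is a strict global minimum, and there is at most one.

The $m$th roots of unity act freely and isometrically on $Q$. In the quotient, a generic point is therefore joined to a given point by at most $m$ geodesics. Corollary 5.2(a) gives at least $m$. ∎

### C. *The Sphere Theorem*

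**PROPOSITION 6.3.** *Let $M$ be complete, simply connected and infinite-dimensional. Suppose there are $p\in M$ and $\delta>\frac14$ such that, along every geodesic from $p$, the planes containing the velocity have sectional curvature in $[\delta,1]$. Then $M$ is contractible.*

*Proof.* On a geodesic from $p$ of length greater than $\pi/\sqrt\delta$, the index form is negative on all fields $\sin(\pi t)e$ with $e$ parallel, normal and nonzero. Its index is therefore infinite.

Choose $a$ with $\pi^2/(2\delta)<a<2\pi^2$. By Theorem 4.1, $H_*(\Omega_p^b,\Omega_p^a)=0$ for all $b>a$. So $\Omega_p^a\to\Omega_p$ is an isomorphism in homology. In particular $\Omega_p^a$ is connected. Its loops have length less than $2\pi$.

We now use Klingenberg's lifting argument [13]. Rauch's estimate, which holds in Hilbert manifolds [2], gives
$$|d\exp_p(v)w|\ge\frac{\sin|v|}{|v|}\,|w|\qquad\text{for }|v|<\pi.$$
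By continuation from $v=0$, these differentials are invertible. With the Gauss lemma, it follows that every path from $p$ of length less than $\pi$ has a unique lift starting at 0, which depends continuously on the path.

Cut a loop of $\Omega_p^a$ into two arcs of length less than $\pi$, and lift each arc from its end at $p$. Whether the lifts meet at the cutting time does not depend on the cut, and this is an open and closed condition on the loop. It holds for the constant loop, so it holds throughout $\Omega_p^a$.

Contracting the lifted loops radially shows that $\Omega_p^a\to\Omega M$ is null-homotopic. Thus $\Omega M$ has the homology of a point over every field. ∎

The complex projective Hilbert space shows that $\delta=\frac14$ cannot be allowed.

## 7. Conclusion

Grossman [10] showed that minimal geodesics may fail to exist on a complete Hilbert manifold, and Atkin [1] found two points joined by no geodesic. The exceptional set in Theorem 5.1 therefore cannot be removed. The closest earlier result is Ekeland's theorem [8], that a generic point is joined to $p$ by a unique minimal geodesic. It concerns minima only, and we know of no earlier theorem which produces geodesics from the higher homology of the loop space of an arbitrary complete Hilbert manifold; see the survey [4].

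The Morse theory of Palais [16] requires condition (C). Without that condition, Fang and Ghoussoub [9] obtain approximate critical points with index bounds, assuming Hölder continuity of the second derivative. In Theorem 4.1 only the endpoint is perturbed, so the paths obtained are exact geodesics, and no uniform bound on the geometry is needed.

Biliotti [2] proved sphere theorems for Hilbert manifolds with pinching constants about $3/4$ and $4/9$, under further hypotheses on the injectivity radius or on the existence of minimal geodesics. He left open the quarter-pinched case, which Proposition 6.3 covers.

One question is not settled here. When infinitely many nondegenerate geodesics of index less than $k$ are present, our argument does not give $N_k\ge B_k$. We do not know whether that inequality holds for generic $q$ without the finiteness assumption of Theorem 5.1.
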